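# The price of robustness in single-copy tomography of fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

## Abstract

How many separately measured copies are needed to reconstruct a state that is only approximately free-fermionic? Suppose a parity-even state on $m$ modes lies within a given trace-norm distance $\eta$ of a Gaussian state and must be learned to error $A\eta$. Put $L=\log(1/\eta)$. For $1/m\le\eta\le\eta_0$ and $A_0\le A\le L$, where $\eta_0$ and $A_0$ are universal constants, we prove that the adaptive single-copy complexity is

$$m^{\Theta\left(1+\sqrt L/A+\sqrt{L/(A\log L)}\right)}.$$

In this range, the best error available from polynomially many copies has order $\eta\log(1/\eta)/\log\log(1/\eta)$, and any fixed factor $A\ge A_0$ costs $m^{\Theta(\sqrt{\log(1/\eta)})}$ copies. Collective measurements reach error $4\eta$ with polynomially many. Their advantage, a factor $m$ on exactly Gaussian inputs, thus becomes superpolynomial at $\eta=1/m$, even against joint measurements on $m^{1/20}$ copies at a time. The lower bound is unconditional and hides a moment-matched occupation law in a few random modes. The upper bound filters each copy and then estimates low-degree correlations, with no assumption on the covariance spectrum. Only copies are counted, and no running-time bound is claimed.

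## 1 Introduction

The copy complexity of learning an exactly Gaussian fermionic state is now known. Collective measurements need $\Theta(m^2/\varepsilon^2)$ copies [3]. For single-copy measurements, Bittel, Mele, Eisert and Leone gave a quartic upper bound [2] and Rubin a cubic lower bound [4]. Zhang closed this gap up to logarithms [1], and Rubin obtained $\Theta(m^3/\varepsilon^2)$ [5]. Giving up quantum memory therefore costs one factor of $m$.

A prepared state is only approximately Gaussian, and covariance estimation is fragile under such errors. Zhang shows that an admixture of weight $O(1/m)$ can move the Gaussian state with the same covariance by a constant distance [1, Section 7]. He notes that this does not constrain other learners. We determine how much robustness a single-copy learner can have, and how many copies it costs.

With collective measurements, the hypothesis selection of Bădescu and O'Donnell gives a constant approximation factor from polynomially many copies [6]. We show that no single-copy protocol does so. We also give a protocol whose exponent of $m$ matches the lower bound up to a constant, for every factor between a large constant and $\log(1/\eta)$.

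The closest earlier work concerns product states. Arulandu, Diakonikolas, Kane and Li learn mixed product states efficiently to error $O(\eta\log(1/\eta))$, and prove a statistical-query lower bound at $\eta\log(1/\eta)/\log\log(1/\eta)$ [7]. The analogous barrier for a classical Gaussian mean is $\eta\sqrt{\log(1/\eta)}$ [8]. These barriers restrict computation: on their classical hard instances, polynomially many samples suffice for error $O(\eta)$. The unconditional lower bound in [7] covers nonadaptive single-qubit measurements. Corruption of measurement outcomes, as in [15], is a different model. Here both scales appear as limits on information, for arbitrary adaptive measurements and unlimited computation.

Our lower bound combines moment matching [7, 8] with the incompatibility of fermionic observables. King, Gosset, Kothari and Babbush used that incompatibility for fixed-order correlations [10], within the framework of [14]. We need correlations of growing order and blocks of many copies. An estimate for one random mode, which multiplies across modes, supplies both.

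Our upper bound borrows the pilot basis and successive scales of [1], and the outlier filter of classical robust statistics [9]. Its main new ingredient is a family of low-degree observables. They respond linearly to a change of covariance, yet stay bounded on all but a tiny fraction of the Gaussian state.

## 2 Model and result

Let $\gamma_1,\dots,\gamma_{2m}$ be Majorana operators, with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. The covariance of an even state is

$$R_{ab}=\tfrac12\operatorname{Tr}(\rho\gamma_b\gamma_a),\qquad 0\le R\le I,\qquad \bar R=I-R.$$

Each such *physical* matrix belongs to a unique even Gaussian state $\rho_R$. By Wick's rule, $R\mapsto\rho_R$ is polynomial.

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines.

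A *$t$-copy protocol* repeatedly applies an arbitrary POVM to at most $t$ fresh copies. It may use fresh ancillas, randomness and all earlier outcomes, but keeps no quantum memory between measurements. Let $N_t(m,\eta,A)$ be the least worst-case copy count of such a protocol with the following guarantee. For every even $\rho$ with

$$\min_R\|\rho-\rho_R\|_1\le\eta,\tag{1}$$

it outputs a description of a state $\hat\rho$ with $\|\rho-\hat\rho\|_1\le A\eta$, with probability at least $2/3$. Set

$$L=\log\frac1\eta,\qquad \kappa=1+\frac{\sqrt L}{A}+\sqrt{\frac{L}{A\log L}}.$$

There are universal constants $\eta_0>0$ and $A_0$ for which the following statements hold.

**Theorem 1.** *For $m\ge1$, $0<\eta\le\eta_0$ and $A_0\le A\le L$,*

$$N_1(m,\eta,A)\le(2m)^{C\kappa}\eta^{-4}.$$

*The protocol outputs a Gaussian state.*

**Theorem 2.** *For $1/m\le\eta\le\eta_0$, $1\le A\le L$ and $1\le t\le\eta^{-1/20}$,*

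$$N_t(m,\eta,A)\ge m^{c\kappa}.$$

*This holds for arbitrary output states, even if the input commutes with particle number.*

**Corollary 3.** *Let $1/m\le\eta\le\eta_0$, $A_0\le A\le L$ and $1\le t\le\eta^{-1/20}$. Then $N_t(m,\eta,A)=m^{\Theta(\kappa)}$. The exponent stays bounded as $\eta\to0$ exactly when $A=\Omega(L/\log L)$, and it is $\Theta(\sqrt L)$ for fixed $A$. Unrestricted collective measurements attain error $4\eta$ with $m^{O(1)}$ copies.*

*Proof.* Only the last sentence needs an argument. Given $M$ known states on $m$ qubits, hypothesis selection uses $\operatorname{poly}(\log M,m,1/\varepsilon)$ copies and returns one whose distance from the input is at most $3.01$ times the smallest, plus $\varepsilon$ [6]. By Lemma 6 below, the Gaussian states have an $\eta/10$-net of size $(m/\eta)^{O(m^2)}$. Apply the selection to this net with $\varepsilon=\eta/2$. $\square$

We take $\eta_0$ small enough that $L$ exceeds every universal constant required below.

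## 3 From a covariance norm to state error

Let $\mathcal X$ be the real space of purely imaginary Hermitian $2m\times2m$ matrices. For $X\in\mathcal X$, put

$$Q(X)=\tfrac14\sum_{a,b}X_{ab}\gamma_a\gamma_b,\qquad\langle X,Y\rangle=\tfrac12\operatorname{Tr}(XY).$$

In $\rho_R$, the observable $Q(X)$ has mean $\langle X,R\rangle$. Wick's rule gives its second and third cumulants as

$$v_R(X)^2=\tfrac12\operatorname{Tr}[RX(I-R)X],\qquad \tfrac12\operatorname{Tr}[RX(I-R)X(I-2R)X].\tag{2}$$

Products of Gaussian operators are Gaussian [12]. In particular, $e^{\theta Q(X)/2}\rho_Re^{\theta Q(X)/2}$ is a Gaussian state after normalization. For Hermitian $O$, write $\|O\|_{q,\sigma}=(\operatorname{Tr}\sigma|O|^q)^{1/q}$.

**Lemma 4.** *Let $\sigma$ be Gaussian, let $\xi$ be $Q(X)$ minus a real constant, and suppose $\|\xi\|_{2,\sigma}\le s$. For $q\ge2$,*

$$\|\xi\|_{q,\sigma}\le C\min\Big\{s\sqrt q+\|X\|q,\quad s+\|X\|_F\sqrt q,\quad sq^{3/4}+\frac{\|X\|q}{\log q}\Big\}.$$

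*Proof.* Put $B=\sqrt{I-R}\,X\sqrt R$, so that $v_R(X)^2=\|B\|_F^2/2$. Twice the third cumulant in (2) equals

$$\operatorname{Tr}\big[B^\dagger\sqrt{I-R}X\sqrt{I-R}\,B\big]-\operatorname{Tr}\big[B^\dagger B\sqrt RX\sqrt R\big].$$

The third cumulant therefore has modulus at most $2\|X\|v_R(X)^2$.

Let $\Lambda$ be the logarithmic moment generating function of the centered observable. Its second and third derivatives are cumulants in tilted Gaussian states. Thus $|\Lambda'''|\le2\|X\|\Lambda''$ and $\Lambda''\le\|X\|_F^2$, which give

$$\Lambda(\theta)\le\tfrac12\theta^2\min\{s^2e^{2|\theta|\|X\|},\|X\|_F^2\}.$$

Whenever $\theta>0$ and $\Lambda(\pm\theta)\le Cq$, Chernoff's bound makes the centered $q$-norm at most $Cq/\theta$. The three estimates follow from the choices

$$\theta=\min\Big\{\frac{\sqrt q}{s},\frac1{\|X\|}\Big\},\qquad \theta=\frac{\sqrt q}{\|X\|_F},\qquad \theta=\frac{\log q}{8\max\{\|X\|,sq^{-1/4}\}}.$$

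The mean contributes at most $s$. $\square$

For a cutoff $0<u\le1$, define a norm on $\mathcal X$ and its dual by

$$|X|_{R,u}=\max\{\|X\|/u,\ v_R(X)\},\qquad\|Y\|_{R,u}=\sup_{|X|_{R,u}\le1}\langle X,Y\rangle.$$

The dual norm plays the role of the description of total variation by means in [7].

**Lemma 5.** *If $R,R_0$ are physical and $\|R-R_0\|_{R_0,u}\le1/4$, then $|\cdot|_{R,u}$ and $|\cdot|_{R_0,u}$ agree within a factor $2$. So do their duals.*

*Proof.* Let $Y=R-R_0$, $\delta=\|Y\|_{R_0,u}$ and $|X|_{R_0,u}=1$. From (2),

$$v_R(X)^2-v_{R_0}(X)^2=\langle X',Y\rangle-\tfrac12\operatorname{Tr}(YX)^2,\qquad X'=X(I-2R_0)X\in\mathcal X.$$

Writing $I-2R_0=(I-R_0)-R_0$ gives $v_{R_0}(X')\le2\|X\|v_{R_0}(X)$. Also $\|X'\|\le u^2$, so $|X'|_{R_0,u}\le2$.

Testing $Y$ against $uY/\|Y\|_F$ gives $u\|Y\|_F\le2\delta$. The two variances therefore differ by at most $2\delta+2\delta^2\le5/8$. Hence $3/8\le|X|_{R,u}^2\le13/8$. $\square$

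Fix a physical pilot $R_0$ and a cutoff $u$. Let $\mathcal N$ consist of the Gaussian states $g\rho_Rg^\dagger$, where $\|R-R_0\|_{R_0,u}\le1/4$ and $g$ is a product of at most two operators $\sum_a w_a\gamma_a$ with $w$ a real unit vector. Put

$$\xi(X)=Q(X)-\langle X,R_0\rangle.$$

Each factor of $g$ has commutator of norm at most $\|X\|$ with $Q(X)$. Together with Lemma 5, this gives

$$\|\xi(X)\|_{2,\sigma}\le C|X|_{R_0,u}\qquad(\sigma\in\mathcal N).\tag{3}$$

The next lemma combines the trace-norm derivative bound of [2] with the Gaussian symmetric logarithmic derivative [1, 13].

**Lemma 6.** *Let $u=1$, let $R$ be physical, and suppose $\|R-R_0\|_{R_0,1}\le\delta\le1/4$. For every even Hermitian $O$,*

$$|\operatorname{Tr}O(\rho_R-\rho_{R_0})|\le4\delta\sup_{\sigma\in\mathcal N}\|O\|_{2,\sigma}.$$

*In particular, $\|\rho_R-\rho_{R_0}\|_1\le4\delta$.*

*Proof.* Call the supremum $b$. Let $S$ lie on the segment from $R_0$ to $R$, let $Y=R-R_0$, and write $\dot\rho(Y)$ for the differential of $S\mapsto\rho_S$. Duality gives $Y=Y_1+Y_2$ and $X_2\in\mathcal X$ with

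$$\tfrac12\|Y_1\|_1+v_S(X_2)=\|Y\|_{S,1}\le2\delta,$$

where $\langle X,Y_2\rangle$ is the symmetrized covariance of $Q(X)$ and $Q(X_2)$ in $\rho_S$.

Tilting $\rho_S$ by $Q(X_2)$ gives a curve of Gaussian states with covariance velocity $Y_2$. Therefore

$$\dot\rho(Y_2)=\tfrac12\{Q(X_2)-\langle X_2,S\rangle,\rho_S\},$$

and Cauchy–Schwarz gives $|\operatorname{Tr}O\dot\rho(Y_2)|\le b\,v_S(X_2)$.

The normal form writes $Y_1$ as a combination of rank-two matrices with eigenvalues $\pm1$, with total absolute weight $\|Y_1\|_1/2$. After an orthogonal rotation, one such matrix changes only $\langle\gamma_1\gamma_2\rangle$, at speed $2$. By Wick's rule it changes $\langle O\rangle$ at speed $2|\operatorname{Tr}\rho_S\gamma_2\gamma_1O_{12}|$. Here $O_{12}$ collects the monomials of $O$ containing both $\gamma_1$ and $\gamma_2$.

Since $O$ is even, $O_{12}$ is a signed average of $g^\dagger Og$ over $g\in\{I,\gamma_1,\gamma_2,\gamma_1\gamma_2\}$. Cauchy–Schwarz bounds the speed by $2b$. Altogether $|\operatorname{Tr}O\dot\rho(Y)|\le4\delta b$, and integration along the segment finishes the proof. $\square$

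## 4 Low-degree tests in the pilot basis

Choose canonical modes of $R_0$ with occupations $p_i\le1/2$, and let $D=\operatorname{diag}(p_i)$. In the corresponding particle-hole basis, $R_0=\operatorname{diag}(D,I-D)$. Split $X\in\mathcal X$ into its block-diagonal part $X_M$ and its pairing part $X_{\rm p}$, where

$$Q(X_M)=\sum_{i,j}M_{ij}a_i^\dagger a_j-\tfrac12\operatorname{Tr}M.$$

Neither part has larger operator norm than $X$, and their variances add. Equation (2) gives

$$\tfrac12\operatorname{Tr}DM^2\le v_{R_0}(X_M)^2\le\operatorname{Tr}DM^2,\qquad v_{R_0}(X_{\rm p})^2\ge\tfrac18\|X_{\rm p}\|_F^2.\tag{4}$$

The last inequality uses $p_ip_j+(1-p_i)(1-p_j)\ge1/2$.

Call $X$ *elementary* if $|X|_{R_0,u}\le2$ and one of the following holds:

1. $\|X\|_F\le3$.
2. $\|X\|\le L^{-1/2}$.
3. $X=X_M$, where $\operatorname{Tr}DM^2\le2$ and all nonzero eigenvalues of $M$ lie in $(L^{-1/2},u]$.

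By (4), every $X$ with $|X|_{R_0,u}\le1$ is a signed sum of four elementary tests. They are its pairing part and the three parts obtained by cutting the spectrum of $M$ at $\pm L^{-1/2}$.

**Lemma 7.** *Let $1/L\le\alpha\le1$ and $\kappa_\alpha=1+\alpha\sqrt L+\sqrt{\alpha L/\log L}$. For each elementary $X$ there is an even Hermitian operator $P_X$, determined by $X,R_0,u,\alpha,L$ and commuting with $\xi(X)$, such that for all $\sigma\in\mathcal N$,*

$$\|P_X-\alpha\xi(X)\|_{4,\sigma}\le C\alpha^2,\qquad\operatorname{Tr}\sigma(P_X^2-4)_+\le\eta^3.\tag{5}$$

*Its Majorana degree is $O(\kappa_\alpha)$ and its norm is at most $(2m)^{O(\kappa_\alpha)}$.*

For fixed $X$, all observables in the proof commute. We treat them as random variables under their joint spectral law in $\sigma$, and write $\xi=\xi(X)$. We first construct an entire function $F(z)$ and a variable $Z\ge0$, both depending on these observables, with

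$$|F(1)|\le1,\qquad|F(z)|\le e^{Z|z|},\qquad\|F(1)-e^{i\alpha\xi}\|_4\le C\alpha^2,\tag{6}$$

$$\|Z\|_{4L}\le C\kappa_\alpha,\qquad\|Z\|_{L^{2/3}}\le CL^{-1/12}\kappa_\alpha.\tag{7}$$

For types 1 and 2, take $F(z)=e^{iz\alpha\xi}$ and $Z=\alpha|\xi|$. Lemma 4 and (3) give $\|\xi\|_q\le C\sqrt q$ for $2\le q\le4L$, which proves (7).

Type 3 has longer tails. Positivity of the occupations lets us pay only the square root of their length.

### 4.1 A bounded phase on the half-line

For every $\mu\ge0$ there is an entire function $\phi_\mu$ such that, for $y\ge0$ and $\zeta\in\mathbb C$,

$$|\phi_\mu(y)|\le1,\qquad|\phi_\mu(y)-e^{i(y-\mu)}|\le C(y-\mu)^2,\qquad|\phi_\mu(\mu+\zeta)|\le e^{C\sqrt{(1+\mu)|\zeta|}}.\tag{8}$$

To construct it, take $\omega=4$ if $\mu\le1/16$. Otherwise choose $\omega\in[4\sqrt\mu,\,4\sqrt\mu+\pi/\sqrt\mu]$ with $|\sin(\omega\sqrt\mu)|=1$. In both cases $\omega\le C\sqrt{1+\mu}$, and the derivative $\lambda$ of $\cos(\omega\sqrt y)$ at $y=\mu$ has $|\lambda|\ge2$. Set

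$$g(y)=\frac{\cos(\omega\sqrt y)-\cos(\omega\sqrt\mu)}{\lambda},\qquad\phi_\mu=1+ig-g^2.$$

On the half-line $|g|\le1$, so $|\phi_\mu|^2=1-g^2+g^4\le1$.

Next, $g(\mu)=0$, $g'(\mu)=1$ and $|g''(y)|\le C\min\{\omega^4,\omega^2/y\}$. The last quantity is bounded for $y\ge0$ with $|y-\mu|\le1$. This proves the second bound in (8) there, and that bound is trivial elsewhere.

Finally, $s\mapsto\phi_\mu(s^2)$ is a trigonometric polynomial with largest frequency $2\omega$, bounded by $1$ on the real line. The maximum principle bounds it by $e^{2\omega|\operatorname{Im}s|}$ in the plane. Since $|\operatorname{Im}\sqrt{\mu+\zeta}|\le\sqrt{|\zeta|}$, the third bound follows.

### 4.2 Combining the scales

Let $X_M\ne0$ have type 3. For $j\ge0$, put $x_j=u2^{-j}$ and let $M_j$ be the spectral part of $M$ in $(x_j/2,x_j]$. Only nonzero parts are kept. There are at most $\min\{m,\log L\}$ of them, and each has $x_j>L^{-1/2}$. Define

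$$\beta_j=\operatorname{Tr}DM_j^2,\qquad\mu_j=\alpha\operatorname{Tr}DM_j\le\frac{2\alpha\beta_j}{x_j},\qquad\xi_j=\xi(X_{M_j}).$$

The $\xi_j$ commute and sum to $\xi$. Moreover $\mu_j+\alpha\xi_j\ge0$ and $\sum_j\beta_j\le2$. Take

$$F(z)=\prod_j\phi_{\mu_j}(\mu_j+z^2\alpha\xi_j),\qquad Z=C\sum_j\sqrt{(1+\mu_j)\alpha|\xi_j|}.$$

The first two claims of (6) follow from (8), as does $|F(1)-e^{i\alpha\xi}|\le C\alpha^2\sum_j\xi_j^2$. By (3), (4) and Lemma 4, $\|\xi_j\|_8\le C(2^{-j}+\sqrt{\beta_j})$. The squares of these bounds have a bounded sum, which proves the third claim.

For (7), Cauchy–Schwarz gives

$$Z\le C\sqrt\alpha\,\Sigma_1+C\alpha\sqrt{\Sigma_2},\qquad\Sigma_1=\sum_j|\xi_j|^{1/2},\qquad\Sigma_2=\sum_j\frac{|\xi_j|}{x_j}.$$

The third estimate of Lemma 4 yields

$$\|\Sigma_1\|_q\le C\big(q^{3/8}\log L+\sqrt{q/\log q}\,\big).$$

This is at most $C\sqrt{L/\log L}$ at $q=4L$, and at most $CL^{1/3}$ at $q=L^{2/3}$.

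At $q=L^{2/3}$, the first estimate of Lemma 4 gives

$$\|\Sigma_2\|_q\le C(\sqrt{qL}+q\log L)\le CL^{5/6}.$$

At $q=4L$ we bound all scales together. Let $\Pi$ project onto the range of $M$. Then $\operatorname{Tr}D\Pi\le2L$, and $|X_\Pi|_{R_0,u}\le\sqrt{2L}$ because $u>L^{-1/2}$. Positivity and $\sum_jM_j/x_j\le\Pi$ give

$$\Sigma_2\le\xi(X_\Pi)+2\operatorname{Tr}D\Pi.$$

Lemma 4 now gives $\|\Sigma_2\|_{4L}\le CL$. These four bounds prove (7).

### 4.3 Truncation

*Proof of Lemma 7.* Let $F_{<k}$ be the Taylor polynomial of $F$ of degree less than $k$. We claim that

$$|F(1)-F_{<k}(1)|\le\mathcal E:=3(2eZ/k)^k.$$

This is trivial if $Z=0$. Otherwise put $r=k/Z$. Cauchy's estimate bounds the $j$th coefficient by $e^kr^{-j}$. If $r\ge2$, the omitted terms sum to at most $2(e/r)^k$. If $r<2$, the retained terms sum to at most $2(2e/r)^k$, while $|F(1)|\le1\le(2e/r)^k$. This proves the claim.

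Choose $k=\lceil C_1\kappa_\alpha\rceil$, with $C_1\ge24$ large enough that (7) gives

$$2e\|Z\|_{4L}\le e^{-2}k,\qquad2e\|Z\|_{L^{2/3}}\le L^{-1/12}k.$$

Set $P_X=\operatorname{Im}F_{<k}(1)$. It is a real polynomial of degree less than $k$ in commuting quadratic observables, so its Majorana degree is at most $2k$. Since $Z\le Cm^2$ pointwise and $|P_X|\le1+\mathcal E$, it has the stated norm.

As $k=O(\sqrt L)$, we have $4k\le L^{2/3}$. Hence $\|\mathcal E\|_4\le3L^{-k/12}\le3\alpha^2$. Together with (6) and $|\sin x-x|\le x^2$, this proves the first part of (5).

The variable $(P_X^2-4)_+$ vanishes unless $\mathcal E>1$, so it is at most $4\mathcal E^{4L/k}$. Its expectation is at most $4\cdot3^{4L/k}e^{-8L}\le\eta^3$. $\square$

## 5 Filtering and the complete protocol

Fix $R_*$ with $\|\rho-\rho_*\|_1\le\eta$, where $\rho_*=\rho_{R_*}$. Write $\rho_0=\rho_{R_0}$.

**Lemma 8.** *There is a universal $C_*\ge1$ with the following property. Suppose*

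$$1/L\le\alpha\le1/C_*,\qquad C_*\eta/\alpha\le\delta\le1/8,\qquad\|R_*-R_0\|_{R_0,u}\le\delta,$$

*and either $u=1$ or $\delta=1/8$. For $0<\zeta<1$, a single-copy protocol using $(2m)^{O(\kappa_\alpha)}\eta^{-3}\log(1/(\eta\zeta))$ copies returns a physical $R_1$ with $\|R_*-R_1\|_{R_1,u}\le\delta/2$, except with probability $\zeta$.*

*Proof.* We first compare the two Gaussian states. By (3) and (5), both $P_X-\alpha\xi(X)$ and $P_X^2$ have $2$-norm at most $C\alpha^2$ throughout $\mathcal N$. Consequently

$$\big|\operatorname{Tr}(\rho_*-\rho_0)P_X-\alpha\langle X,R_*-R_0\rangle\big|\le C\alpha^2\delta,\qquad\big|\operatorname{Tr}(\rho_*-\rho_0)P_X^2\big|\le C\alpha^2\delta.\tag{9}$$

For $u=1$ this is Lemma 6. For $\delta=1/8$ it follows by bounding the two expectations separately. Put $\tau=\eta+\alpha^2\delta$, and let $B=(2m)^{O(\kappa_\alpha)}$ bound every $\|P_X\|$.

*Measurements.* The protocol stores a classical description of an even contraction $K$, initially $I$. Let $\tilde\rho=K\rho K^\dagger$, without normalization. To sample a Majorana moment of $\tilde\rho$, apply the instrument $\{K,\sqrt{I-K^\dagger K}\}$ to one fresh copy. On the first outcome, measure the Hermitian monomial. On the second, record zero.

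The operators $P_X$ and $P_X^2$ involve a common set of $(2m)^{O(\kappa_\alpha)}$ monomials, with coefficients of modulus at most $B^2$. In each round, estimate these moments to accuracy $\eta(2m)^{-C\kappa_\alpha}$. This determines $\operatorname{Tr}\tilde\rho P_X$ and $\operatorname{Tr}\tilde\rho P_X^2$ within $\eta$, for all elementary $X$ at once.

We allow at most $B^2/\eta$ updates of $K$. Hoeffding's inequality and a union bound then give the stated cost and failure probability. Assume from now on that all estimates are accurate.

*Updates.* An update with test $X$ is

$$K\leftarrow\sqrt{I-W}\,K,\qquad W=(P_X^2-4)_+/B^2.$$

Its effect on $\rho_*$ is controlled by the argument behind the quantum union bound [11]. For $0\le S\le I$, diagonalization and convexity give

$$\|Sa+(I-S)b\|_F^2\le\|a\|_F^2+\operatorname{Tr}b^\dagger(I-S)b.$$

Apply this with $S=\sqrt{I-W}$, $a=(K-I)\sqrt{\rho_*}$ and $b=-\sqrt{\rho_*}$. Since $I-S\le W$, each update increases $\|(K-I)\sqrt{\rho_*}\|_F^2$ by at most $\operatorname{Tr}\rho_*W\le\eta^3/B^2$. The total is at most $\eta^2$. Throughout the stage, therefore,

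$$\|\tilde\rho-\rho_*\|_1\le\eta+\|K\rho_*K^\dagger-\rho_*\|_1\le3\eta.\tag{10}$$

Write $P_X^2=\min\{P_X^2,4\}+(P_X^2-4)_+$. Equations (5), (9) and (10) give

$$\big|\operatorname{Tr}\tilde\rho(P_X^2-4)_+-\operatorname{Tr}(\tilde\rho-\rho_0)P_X^2\big|\le C_2\tau.\tag{11}$$

The protocol updates whenever some estimate of $\operatorname{Tr}(\tilde\rho-\rho_0)P_X^2$ exceeds $(C_2+2)\tau$. By (11), such an update lowers $\operatorname{Tr}\tilde\rho$ by at least $\eta/B^2$. The process thus stops within the allowed number of updates. When it stops, $\operatorname{Tr}\tilde\rho(P_X^2-4)_+\le C\tau$ for every elementary $X$.

*The new pilot.* Clipping $P_X$ to $[-2,2]$ changes it by at most $(P_X^2-4)_+$. Hence (5) and (10) give $|\operatorname{Tr}(\tilde\rho-\rho_*)P_X|\le C\tau$. By (9), the final estimates determine every elementary $\langle X,R_*-R_0\rangle$ within $C_3\tau/\alpha$.

Choose any physical $R_1$ that agrees with all of them to this accuracy. One exists, namely $R_*$. The decomposition into four elementary tests gives

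$$\|R_1-R_*\|_{R_0,u}\le8C_3(\eta/\alpha+\alpha\delta)\le\delta/4,$$

provided $C_*\ge64C_3$. Then $\|R_1-R_0\|_{R_0,u}\le1/4$, and Lemma 5 converts the last bound into the claim.

There are finitely many outcome histories, so each choice above can be fixed in advance for each history. If the update limit would be exceeded or no $R_1$ exists, return $R_0$. $\square$

*Proof of Theorem 1.* Take $A_0=8C_*^2$ and $\alpha=8C_*/A$. Then $1/L\le\alpha\le1/C_*$ and $\kappa_\alpha=O(\kappa)$. Also $C_*\eta/\alpha=A\eta/8\le1/8$.

Start with $R_0=I/2$ and $u=1/(4m)$. Since $\|R_*-I/2\|_1\le m$, the hypothesis of Lemma 8 holds with $\delta=1/8$. Apply the lemma and replace $u$ by $\min\{2u,1\}$. This at most doubles the dual norm, so the hypothesis holds again for the new pilot. Repeat until $u=1$.

Now keep $u=1$, and halve $\delta$ with each application until $\delta<A\eta/8$. For the last pilot $\hat R$, Lemma 6 gives

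$$\|\rho-\rho_{\hat R}\|_1\le\eta+4\delta\le A\eta.$$

There are $S=O(\log(2m/\eta))$ stages. Taking $\zeta=1/(3S)$ gives success probability at least $2/3$ and total cost at most $(2m)^{C\kappa}\eta^{-4}$. $\square$

## 6 Hiding a moment-matched law in random modes

Assume the hypotheses of Theorem 2. In particular, $m$ is large, $L\le\log m$ and $t\le m^{1/20}$.

### 6.1 The occupation law

Let $b_p$ be the binomial law with $r$ trials and success probability $p$.

**Lemma 9.** *There are integers $0\le k\le r\le L$ with $k+1\ge c\kappa$, numbers $p,p'\in(0,1)$, and a function $f$ on $\{0,\dots,r\}$ such that $fb_p$ and $b_p$ have the same moments of orders $0,\dots,k$, and*

$$\|fb_p-b_{p'}\|_1\le\eta,\qquad\|fb_p-b_p\|_1\ge3A\eta,\qquad\|f-1\|_\infty\le\sqrt\eta.$$

*Proof.* Consider the two choices

$$\text{(a)}\quad r=\lfloor L/4\rfloor,\ \ p=\tfrac12;\qquad\qquad\text{(b)}\quad r=\Big\lfloor\frac{L}{4\log L}\Big\rfloor,\ \ p=\frac1r.$$

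In both, every atom of $b_p$ has mass at least $\eta^{1/4}$.

The derivative in $x$ of $\Pr[\operatorname{Bin}(r,x)\ge j]$ is $r\Pr[\operatorname{Bin}(r-1,x)=j-1]$. It is at least $c\sqrt r$ for $j=\lceil r/2\rceil$ and $|x-1/2|\le r^{-1/2}$. It is at least $cr$ for $j=1$ and $1/r\le x\le2/r$. Since $A\eta\le L\eta$ is small, we can choose $p'=p+\Delta$ with $\|b_{p'}-b_p\|_1=4A\eta$. Here $0<\Delta\le CA\eta/\sqrt r$ in case (a), and $0<\Delta\le CA\eta/r$ in case (b).

Let $q$ be a polynomial of degree at most $k$ with $|q|\le1$ on $\{0,\dots,r\}$. Then $x\mapsto\mathbb E_{b_x}q$ is a polynomial of degree at most $k$, bounded by $1$ on $[0,1]$. The inequalities of Bernstein and Markov bound its derivative by $k/\sqrt{x(1-x)}$ and by $2k^2$, respectively.

Take $k=\lfloor c\sqrt r/A\rfloor$ in case (a), and $k=\lfloor c\sqrt{r/A}\rfloor$ in case (b). Then $|\mathbb E_{b_p}q-\mathbb E_{b_{p'}}q|\le\eta$. By Hahn–Banach, some signed measure $e$ on $\{0,\dots,r\}$ with $\|e\|_1\le\eta$ has the same moments as $b_p-b_{p'}$ through order $k$.

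Define $fb_p=b_{p'}+e$. Its distance from $b_p$ lies between $3A\eta$ and $5A\eta$, so $\|f-1\|_\infty\le5L\eta^{3/4}\le\sqrt\eta$. Use the case with the larger $k$. $\square$

Let $\sigma$ be the Gaussian state with independent occupations $p$ in all $m$ modes. It is invariant under number-conserving changes of mode basis. Select $r$ disjoint groups of $d=\lfloor m/r\rfloor$ modes. In group $i$, draw an independent uniform unit vector $h_i\in\mathbb C^d$, and let $n(h_i)$ be the occupation of that mode. Define

$$\rho_h=\sigma\,f\Big(\sum_{i=1}^rn(h_i)\Big).$$

In a mode basis containing the $h_i$, this state is diagonal. So is the Gaussian state obtained from $\sigma$ by giving those $r$ modes occupation $p'$. Lemma 9 shows that $\rho_h$ satisfies (1) and that

$$\|\rho_h-\sigma\|_1\ge3A\eta.\tag{12}$$

### 6.2 One measurement

**Lemma 10.** *Fix a POVM on $t$ copies. Let $\chi_h^2$ be the chi-squared divergence of its outcome law on $\rho_h^{\otimes t}$ from its law on $\sigma^{\otimes t}$. Then $\mathbb E_h\chi_h^2\le Cm^{-(k+1)/8}$.*

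*Proof.* Both states are even. After pinching by total parity and refining, we may assume that each effect $E_x$ has rank one and definite parity. For continuous outcomes, read the sums as integrals. Put

$$q_x=\operatorname{Tr}E_x\sigma^{\otimes t},\qquad|v_x\rangle\langle v_x|=\frac{\sqrt{\sigma^{\otimes t}}E_x\sqrt{\sigma^{\otimes t}}}{q_x},\qquad\omega=\sum_xq_x|v_x\rangle\langle v_x|^{\otimes2}.$$

The state $\omega$ lives on $s=2t$ copies, and each half has marginal $\sigma^{\otimes t}$. Index the copies by $\nu$. The likelihood ratio at $x$ is the expectation of $\prod_{\nu\le t}f(\sum_in_\nu(h_i))$ in $v_x$. Therefore

$$\mathbb E_h\chi_h^2=\operatorname{Tr}\omega(G-I),\qquad G=\mathbb E_h\prod_{\nu=1}^sf\Big(\sum_in_\nu(h_i)\Big).\tag{13}$$

We regard the $s$ copies as one fermionic system. Even operators on different copies are then the usual tensor factors.

*Step 1: hopping between copies is small.* Fix one group, with annihilators $a_{j,\nu}$ for $j\le d$. Define

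$$J_{\nu\nu'}=\sum_{j=1}^da_{j,\nu}^\dagger a_{j,\nu'}-pd\,\delta_{\nu\nu'}.$$

Let $H$ be one of the $s^2$ Hermitian operators $J_{\nu\nu}$, $J_{\nu\nu'}+J_{\nu'\nu}$ and $i(J_{\nu\nu'}-J_{\nu'\nu})$, with $\nu<\nu'$. We claim that for real $\theta$,

$$\operatorname{Tr}\omega e^{\theta H}\le e^{d\theta^2/2}.\tag{14}$$

If $H$ involves only one half, it is a sum of $d$ independent centered variables bounded by $1$. Hoeffding's lemma applies.

For the other case we use a generating-function form of the incompatibility bound in [10]. For any $2d$ Majorana operators, any unit vector $v$ of definite parity and any real $z$,

$$\sum_Sz^{|S|}\,|\langle v|\gamma_S|v\rangle|^2\le(1+z^2)^d,\tag{15}$$

where $\gamma_S$ is the ordered product over the subset $S$. Indeed, in the ordinary tensor square the operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian involutions. Thus $\prod_a(I+iz\,\gamma_a\otimes\gamma_a)$ has norm $(1+z^2)^d$. Its expectation in $v\otimes v$ is the left side of (15), because odd terms vanish and $\gamma_S^\dagger=(-1)^{|S|/2}\gamma_S$ for even $|S|$.

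An operator $H$ joining the halves has the form $\frac i2\sum_{a=1}^{2d}\gamma_a\gamma_a'$, with $\gamma_a$ in one half and $\gamma_a'$ in the other. Expand its exponential, and apply Cauchy–Schwarz and (15) with $z=\tanh(|\theta|/2)$. Its expectation in $v_x\otimes v_x$ is at most

$$\cosh^{2d}(\theta/2)\,(1+z^2)^d=\cosh^d\theta.$$

This proves (14).

Let $\Pi$ be the spectral projection on which $\sum_H\cosh(H/\sqrt d)\le\frac12e^{d^{1/4}}$. Markov's inequality, and Jensen's inequality for the convex function $\cosh\sqrt y$, give respectively

$$\operatorname{Tr}\omega(I-\Pi)\le4s^2e^{-d^{1/4}},\qquad\|J_{\nu\nu'}\Pi\|\le d^{3/4}.\tag{16}$$

*Step 2: one random mode looks like independent coins.* Let $h$ be the random mode of this group. Write $a_\nu$ and $n_\nu$ for its annihilator and occupation in copy $\nu$. Let $g$ be any function on $\{0,1\}^s$ whose values are even operators on the other groups, and let $\|g\|_\infty$ be their largest norm. Denote averaging over independent Bernoulli-$p$ arguments by $\mathbb E_p$. We show that

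$$\big\|\big(\mathbb E_hg(n_1,\dots,n_s)-\mathbb E_pg\big)\Pi\big\|\le\vartheta\|g\|_\infty,\qquad\vartheta=10s^2d^{-1/4}.\tag{17}$$

For $\pi=|h\rangle\langle h|$, the moment $\mathbb E\pi^{\otimes l}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+l-1)$. Hence

$$(d+l)\,\mathbb E\pi^{\otimes(l+1)}=(\mathbb E\pi^{\otimes l}\otimes I)\Big(I+\sum_{j\le l}\operatorname{swap}_{j,l+1}\Big).$$

In the tensor factor of copy $\nu$, substitute $a_{j,\nu}^\dagger a_{j',\nu}$ for $|j\rangle\langle j'|$. On copies $\nu',\nu$, the operator $(\pi\otimes I)\operatorname{swap}=\sum_j|h\rangle\langle j|\otimes|j\rangle\langle h|$ becomes

$$-a_{\nu'}^\dagger J_{\nu\nu'}a_\nu=n_{\nu'}-a_{\nu'}^\dagger a_\nu J_{\nu\nu'}.$$

For a function $w$ of $n_1,\dots,n_{\nu-1}$, we obtain

$$d\,\mathbb E_h[w(n_\nu-p)]=\mathbb E_h[w]J_{\nu\nu}+\sum_{\nu'<\nu}\mathbb E_h\Big[\partial_{\nu'}w\,\big(n_{\nu'}(1-n_\nu)-a_{\nu'}^\dagger a_\nu J_{\nu\nu'}\big)\Big].$$

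Here $\partial_{\nu'}w$ is the difference between the values at $n_{\nu'}=1$ and $n_{\nu'}=0$. For a product of $l$ distinct occupations this is exactly the recursion above, and linearity gives the general case. By (16),

$$\|\mathbb E_h[w(n_\nu-p)]\Pi\|\le5sd^{-1/4}\|w\|_\infty.$$

Averaging the arguments of $g$ one at a time writes $g-\mathbb E_pg=\sum_\nu w_\nu(n_\nu-p)$. Each $w_\nu$ depends only on earlier arguments and has $\|w_\nu\|_\infty\le2\|g\|_\infty$. Summing proves (17).

*Step 3: the groups multiply.* Let $\Phi(z)=\prod_\nu f(\sum_iz_{i\nu})$, so that $0\le\Phi\le(1+\sqrt\eta)^{2t}\le2$. In (13), write the average over each $h_i$ as $\mathbb E_p+(\mathbb E_{h_i}-\mathbb E_p)$. This gives $G=\sum_TG_T$, where $T$ is the set of groups in which the difference is chosen.

Moment matching says that a symmetric law on $r$ bits with weight distribution $fb_p$ is $k$-wise independent with bias $p$. If $|T|\le k$, averaging $\Phi$ over the groups outside $T$ therefore gives the constant $1$. Hence $G_\varnothing=I$, and $G_T=0$ for $1\le|T|\le k$.

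Let $\Pi_*$ be the product of the commuting projections of all groups. Applying (17) to one group after another gives $\|G_T\Pi_*\|\le2\vartheta^{|T|}$. Since $s\le2m^{1/20}$ and $r\le\log m$, we have $r\vartheta\le m^{-1/8}$. Using $\|G-I\|\le1$, Cauchy–Schwarz and (16),

$$\operatorname{Tr}\omega(G-I)\le2\sum_{j>k}(r\vartheta)^j+\big(4rs^2e^{-d^{1/4}}\big)^{1/2}\le Cm^{-(k+1)/8}.$$

The last step uses $k\le\log m$. $\square$

### 6.3 Adaptive protocols

*Proof of Theorem 2.* Consider a protocol using at most $N$ copies. Pad it to $N$ measurements on exactly $t$ copies each. Let $\mathsf P_0$ and $\mathsf P_h$ be its transcript laws on $\sigma$ and $\rho_h$.

Both inputs satisfy (1). By (12), the event $\|\hat\rho-\sigma\|_1\le A\eta$ has probability at least $2/3$ under $\mathsf P_0$ and at most $1/3$ under each $\mathsf P_h$.

Replace the input one measurement at a time, starting with the last. This bounds the total variation between $\mathsf P_0$ and $\mathsf P_h$ by the sum of the one-step distances, averaged over histories drawn from $\mathsf P_0$. Those histories are independent of $h$, so Lemma 10 applies to the POVM selected by each. Thus

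$$\frac13\le\mathbb E_h\operatorname{TV}(\mathsf P_0,\mathsf P_h)\le CNm^{-(k+1)/16}.$$

Since $k+1\ge c\kappa$ and $m$ is large, $N\ge m^{c\kappa}$. $\square$

## 7 Scope and implementation

The exponent of $m$ is determined up to universal factors, which we have not optimized. The learner is given the tolerance $\eta$, and all copies have the same state. For $A<A_0$ only the lower bound is proved. The error model is arbitrary trace-norm perturbation. Our lower bound does not address the narrower model in which a contaminant is only added to a Gaussian state.

The protocol searches over a continuum of tests and applies general even operations within one copy. We do not show that either step can be done efficiently. Theorem 2 does not depend on such questions, because it allows both without restriction.

The block sizes covered are $t\le\eta^{-1/20}$. At $\eta=1/m$ and a fixed factor $A\ge A_0$, blocks of $m^{1/20}$ copies still require $m^{\Theta(\sqrt{\log m})}$ copies in total, whereas one block of polynomial size suffices. The block size at which this transition occurs remains open.
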